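# Reward-oriented Causal Learning from Lossy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-oriented causal representation learning (CRL), a learner intervenes on $n$ latent causal variables, observes an unknown linear transformation of them, and seeks the intervention with the largest reward. The existing guarantee requires the transformation to be injective, so that the latent variables can be reconstructed. This paper asks how much of the latent state the observations can lose before the best intervention becomes hard to find. For linear models with an unknown graph and an unknown transformation that loses $k$ dimensions, the minimax regret over a long horizon $T$ is shown to be $2^{\Theta(k)}\sqrt T$, up to logarithms and to factors polynomial in the dimensions and a conditioning parameter. The lower bound has the factor $2^{k/2}$, and the upper bound has $2^{(1+\alpha)k}$ for any fixed $\alpha>0$. Polynomial regret therefore survives exactly when $k=O(\log n)$, although the latent variables can already be unrecoverable at $k=1$. Large interventions are essential for this. With interventions on $O(m)$ nodes, the factor becomes $(n/m)^{k/2}2^{\pm O(k)}$.

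## 1 Introduction

Suppose that a causal system can be perturbed node by node but can be seen only through a sensor. Yan, Acartürk, and Tajer [1] proposed that a learner who only wants to maximize a reward should learn such a system no more finely than the reward requires. Their sensor, however, discards nothing: it is a matrix $\mathbf G$ of full column rank, and their algorithm estimates its inverse. A camera with an occluded joint, or an assay that pools two pathways, has no inverse. We ask: *how coarse can the sensor itself be?*

**CRL literature.** Interventional identifiability [2, 3] and its finite-sample versions [4, 5] rest on injective transformations. So does the observation in [3] that combinations of interventions can be predicted without recovering the latent variables. Higher-order cumulants can identify the parameters of non-Gaussian models with more latent than observed variables [6], but that result does not address regret. For injective $\mathbf G$ and $d$-dimensional observations, [1] proves the regret bound $\tilde O(d^{1/3}n^{1/3}u^{2/3}T^{2/3}+u\sqrt T)$, where $u$ is a weighted count of causal paths.

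**Connection to causal bandits.** For linear models with soft interventions, $\sqrt T$ regret is known for both known [7] and unknown [8] graphs when every node is observed. Feng and Chen [9] allow hidden variables, but these are never intervened on and the observed part of the graph is known. In our setting, the learner acts on mechanisms that it cannot see, and it does not know which ones they are. The lost directions need not be coordinates.

**Lossy observations.** If $\mathbf G$ loses $k$ dimensions, one might expect to search over the $\binom nk$ sets of nodes that could account for the loss. We show that this search can be avoided if the learner may intervene on many nodes at once, and cannot be avoided otherwise.

Table 1: Regret with $k$ lost dimensions. The factor $\Psi$, defined in (6), is polynomial apart from a term that is subexponential in $k$. Constants are omitted, and the lower bounds are capped at $T$.

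| Setting | Upper bound | Lower bound |
|---|---|---|
| Unrestricted interventions | $2^{k}\,\Psi\sqrt T$ | $2^{k/2}\sqrt T$ |
| Known anchor (Remark 1) | $2^{k/2}\,\Psi\sqrt T$ | $2^{k/2}\sqrt T$ |
| Play at most $2m$ nodes, compete with $m$ | $(4en/m)^{k/2}\,\Psi\sqrt T$ | $(n/2m)^{k/2}\sqrt T$ |

The upper bounds rest on three observations.

- **Errors persist.** An observation that contradicts a model at one action also contradicts its predictions on a whole subcube of codimension $k+1$.
- **Visible effects certify a model.** If changing the intervention at several nodes has linearly independent visible effects, no competing model can use those nodes to carry a hidden signal.
- **Certification is cheap.** These effects need only be measured to relative accuracy. A change that loses much reward has a large effect, so it needs few samples.

**Related techniques.** Walking from a counterexample toward an element of a universal set comes from Bshouty's monotone theory for Boolean functions [10]. We also use the probabilistic construction of universal sets [11], barycentric spanners [12], and the counting of optimistic errors that underlies the eluder dimension [13]. The lower bounds reduce to the standard multi-armed argument [14]. The binomial ratio behind the last row of Table 1 also appears in [15], for *do* interventions with unknown reward parents. Algebraically, our mean rewards are symbolic determinants with rank-one coefficients. Their reconstruction from exact evaluations is studied in [16], whereas we have noisy evaluations on the Boolean cube and pay for each one.

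**Notations.** Norms are Euclidean or spectral unless subscripted. The $j$-th largest singular value is $\sigma_j$, and $e_i$ is the $i$-th unit vector. We identify a subset of $[n]$ with its indicator $a\in\{0,1\}^n$. Its size is $|a|$, and $a\oplus i$ is $a$ with coordinate $i$ flipped. A subscript $S$ restricts a vector, or the rows of a matrix, to $S$. The letter $C$ denotes an absolute constant.

## 2 Lossy Reward-oriented Framework

**Data-generating process.** We use the model of [1] without its rank condition. Node $i$ has an observational mechanism $([\mathbf B]_i,\nu[i])$ and an interventional mechanism $([\mathbf B^*]_i,\nu^*[i])$. Both weight matrices are supported on one directed acyclic graph. An action $a\in\{0,1\}^n$ selects the interventional mechanism at the nodes with $a[i]=1$, which gives a weight matrix $\mathbf B_a$ and a noise mean $\nu_a$. Then

$$Z=\mathbf B_aZ+\varepsilon,\qquad X=\mathbf GZ\in\mathbb R^d,\qquad U=\theta^\top Z+\varepsilon_U,$$

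where $\mathbb E_a[\varepsilon]=\nu_a$ and $\mathbb E[\varepsilon_U]=0$. Hard interventions are the case $\mathbf B^*=0$. The learner observes $Y=(X,U)$ and knows none of $M=(\mathbf B,\mathbf B^*,\nu,\nu^*,\mathbf G,\theta)$. Define

$$\mathbf L_a\triangleq\mathbf I-\mathbf B_a,\qquad \mathbf F\triangleq\begin{bmatrix}\mathbf G\\ \theta^\top\end{bmatrix},\qquad z_a\triangleq\mathbf L_a^{-1}\nu_a,\qquad y_a\triangleq\mathbf Fz_a .$$

The mean reward $\mu_a$ is the last coordinate of $y_a$. The *visible effect* of node $i$ at $a$ is $\partial_iy_a\triangleq y_{a\oplus i}-y_a$.

**Regret.** For a comparator set $\mathcal A$, which is $\{0,1\}^n$ unless stated otherwise, let

$$\operatorname{gap}(c)\triangleq\max_{a\in\mathcal A}\mu_a-\mu_c,\qquad \mathcal R_T\triangleq\sum_{t=1}^T\operatorname{gap}(a_t).$$

**Assumptions.** The learner knows $T$, a number $\kappa\ge1$, and an integer $0\le k<n$ for which the following hold.

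**Assumption 1** (Conditioning). *For every $a$, the norms of $\mathbf L_a$, $\mathbf L_a^{-1}$, $\nu_a$, and $\mathbf F$ are at most $\kappa$.*

**Assumption 2** (At most $k$ lost dimensions). *We have $d\ge n-k$ and $\sigma_{n-k}(\mathbf G)\ge1/\kappa$.*

**Assumption 3** (Noise). *Given the past and $a_t$, the variable $\langle w,Y_t-y_{a_t}\rangle$ is centered and $\kappa$-sub-Gaussian for every unit vector $w$.*

The remaining $k$ singular values may be zero or merely small. Assumption 3 also permits correlated latent noise and additive sensor noise. No lower bound on edge weights or intervention strengths is imposed. Under the boundedness assumptions of [1], $\kappa$ can be taken polynomial in $\|\mathbf G\|$, $1/\sigma_{n-k}(\mathbf G)$, and the path count $p$ of [1], because $\|\mathbf L_a^{-1}\|\le p$.

Let $\mathcal M$ be the compact set of models that satisfy Assumptions 1 and 2. All of them have $\|y_a\|\le R\triangleq\kappa^3$. We fix the parameters

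$$h\triangleq\Big\lceil\sqrt{k\log_2(2n\kappa)}\Big\rceil,\quad \gamma\triangleq3n\kappa^34^h,\quad \Gamma\triangleq10n\kappa^5\gamma,\quad \eta\triangleq\frac1{4\Gamma^2},\quad \ell_T\triangleq2+\log_2T. \tag{1}$$

## 3 Algorithm

### 3.1 Overview & Key Properties

The algorithm plays an optimistic action until its model is refuted. Refuting one model at a time can be slow, since many models may each place a high reward at a different action. The algorithm therefore moves the refuting action toward one of a few fixed *base* actions, for as long as the feedback barely changes. The refutation survives this walk. At its end, every remaining difference from the base has a visible effect, and there can be only a few refutations of this kind.

**Anchors.** For an action $a$ and $S\subseteq[n]$, let

$$E_a(S)\triangleq\{u\in\mathbb R^n:(\mathbf L_au)_S=0\}=\operatorname{span}\{\mathbf L_a^{-1}e_i:i\notin S\}.$$

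This space has dimension $n-|S|$ and depends on $a$ only through $a_S$. Two actions that agree on $S$ share the structural equations indexed by $S$, so

$$c_S=a_S\quad\Longrightarrow\quad z_c-z_a\in E_a(S). \tag{2}$$

In particular,

$$\partial_iy_a\ \text{ is a scalar multiple of }\ \mathbf F\mathbf L_a^{-1}e_i . \tag{3}$$

**Definition 1** (Anchor). *A set $S$ is an anchor of $M$ at $a$ if $\|u\|\le\gamma\|\mathbf Fu\|$ for all $u\in E_a(S)$.*

Once the mechanisms in an anchor are held fixed, every change of the latent mean is visible. The next two lemmas are proved in Appendix A.

**Lemma 1** (Small anchors). *Let $M\in\mathcal M$.*

*(i) At every action, $M$ has an anchor of size $k$.*

*(ii) There is a decision tree on $\{0,1\}^n$ of depth at most $k+h$ such that, for every $a$, the coordinates queried on input $a$ form an anchor at $a$.*

**Lemma 2** (Gluing and persistence). *Let $M\in\mathcal M$. If $S$ is an anchor at $a$, then every $x\in\mathbb R^{d+1}$ satisfies*

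$$\|x\|\le\Gamma\max_{j\in[n]}\operatorname{dist}\big(x,\ \mathbf FE_a(S\cup\{j\})\big). \tag{4}$$

*Consequently, for every action $a$ and every $v\in\mathbb R^{d+1}$, there is a set $K$ of size $k+1$ such that*

$$\|y_c-v\|\ge\|y_a-v\|/\Gamma\qquad\text{whenever }c_K=a_K. \tag{5}$$

**Bases.** A family $\mathcal B\subseteq\{0,1\}^n$ is *universal* if every pattern on every set of $k+1$ coordinates occurs in some member of $\mathcal B$. The algorithm takes such a family as input.

### 3.2 Sampling & Decision Rules

Fix $\delta\in(0,1)$ and let $H\triangleq8\kappa^6\big((d+1)\ln5+\ln(T/\delta)\big)$. There are two sampling routines.

- $\mathsf{Est}(c,r)$ plays $c$ for $\lceil H/r^2\rceil$ new rounds, returns the average feedback $\hat y$, and stores the record $(c,\hat y,r)$.
- $\mathsf{Probe}(c,v,\rho)$ calls $\mathsf{Est}(c,r)$ for $r=R,R/2,R/4,\dots$ and returns the first output $\hat y$ for which $r\le\eta\max\{\rho,\|\hat y-v\|\}$.

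A model $\tilde M\in\mathcal M$, with means $\tilde y$ and $\tilde\mu$, is *consistent* if $\|\tilde y_c-\hat y\|\le r$ for every record $(c,\hat y,r)$. The algorithm repeats the following *episode* until $T$ rounds have been played.

1. **Optimism.** Choose a consistent $\tilde M$ and $a\in\mathcal A$ that maximize $\tilde\mu_a$. If no model is consistent, play a fixed action of $\mathcal A$ until the end.
2. **Refutation.** Set $v_0\leftarrow\mathsf{Probe}(a,\tilde y_a,0)$ and $D\leftarrow\|v_0-\tilde y_a\|$. Let $\Delta$ be the integer power of two with $8n\Gamma\Delta\le D<16n\Gamma\Delta$.
3. **Base selection.** Take $K$ from (5), applied to $\tilde M$, $a$, and $v_0$. Choose $b\in\mathcal B$ with $b_K=a_K$.
4. **Walk.** Set $c\leftarrow a$ and $v\leftarrow\mathsf{Est}(a,\eta\Delta)$. Then repeat:
   - For every $i$ with $c[i]\ne b[i]$, set $v_i\leftarrow\mathsf{Probe}(c\oplus i,v,\Delta)$.
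   - If some such $i$ has $\|v_i-v\|\le\Delta$, choose one and set $(c,v)\leftarrow(c\oplus i,v_i)$. Otherwise end the episode, and call $c$ its *terminal action*.

The algorithm never estimates $Z$. The tree of Lemma 1 is used only in the analysis.

## 4 Regret Analysis

Define

$$\Psi\triangleq n^{10}\kappa^{27}\,2^{7h}\sqrt{\ell_T^3\,\big(d+\ln(T/\delta)\big)} . \tag{6}$$

By the arithmetic–geometric mean inequality, $2^{7h}\le 2^{7+\alpha k}(2n\kappa)^{13/\alpha}$ for every $\alpha>0$.

**Theorem 1** (Regret upper bound). *Under Assumptions 1–3, there is a universal family, depending only on $n$ and $k$, for which the algorithm satisfies*

$$\mathcal R_T\le C\,2^k\,\Psi\sqrt T$$

*with probability at least $1-\delta$. In particular, $\mathcal R_T\le2^{(1+\alpha)k}(2n\kappa)^{O(1/\alpha)}\,\tilde O(\sqrt{dT})$ for every $\alpha\in(0,1]$.*

The exponential dependence on $k$ is necessary, even with hard interventions and a known transformation.

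**Theorem 2** (Regret lower bound). *Let $1\le k<n$, $d\ge n-k$, and $\kappa\ge n$. For every algorithm, there is an instance with hard interventions that satisfies Assumptions 1–3 and has*

$$\mathbb E[\mathcal R_T]\ge\tfrac18\min\big\{T,\ 2^{k/2}\sqrt T\big\}.$$

Taking $\delta=1/T$ in Theorem 1 and $T=2^k$ in Theorem 2 answers the question of the introduction.

**Corollary 1** (Threshold). *Let $\kappa\ge n$ and $d\ge n-k$ be bounded by polynomials in $n$. Expected regret $\operatorname{poly}(n,\log T)\sqrt T$ is achievable at all horizons if and only if $k=O(\log n)$.*

The bases behind Theorem 1 are drawn uniformly, so they typically intervene on about half of the nodes. The next result gives the price of using smaller interventions.

**Theorem 3** (Bounded-size interventions). *Let $1\le k<m\le n/4$ and $\mathcal A=\{a:|a|\le m\}$. Suppose that the learner may play actions of size at most $2m$.*

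*(i) Under Assumptions 1–3 and with a suitable universal family, the algorithm obeys this restriction and, with probability at least $1-\delta$,*

$$\mathcal R_T\le C\,(4en/m)^{k/2}\,\Psi\sqrt T.$$

*(ii) If $\kappa\ge n$ and $d\ge n-k$, every algorithm that obeys the restriction has an instance satisfying Assumptions 1–3 with*

$$\mathbb E[\mathcal R_T]\ge\tfrac18\min\Big\{T,\ \Big(\frac n{2m}\Big)^{k/2}\sqrt T\Big\}.$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Remark 1** (Tightness). Theorems 1 and 2 leave the base of the exponential between $\sqrt2$ and $2$. The gap closes if the learner knows a set of $k$ nodes that is an anchor at every action. The regret is then at most $C2^{k/2}\Psi\sqrt T$ (Appendix B.4), and the instances of Theorem 2 share such a set.

**Remark 2** (Injective transformations). At $k=0$, Theorem 1 replaces the $T^{2/3}$ dependence in [1] by $\sqrt T$, at the cost of a larger polynomial factor. This does not conflict with the lower bound of [1, Theorem 4], which concerns algorithms that act on latent estimates with adversarially chosen errors.

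## 5 Conclusion

A learner can find good interventions even when its observations do not determine the latent variables. Each lost dimension multiplies the regret by a constant if large interventions are available, and by about $\sqrt{n/m}$ if they are limited to $O(m)$ nodes.

The guarantees are statistical. Step 1 is a nonconvex optimization for which we claim no efficient implementation. The exponents in $\Psi$ are large and have not been optimized, and $\kappa$, like the path count in [1], can be exponential in $n$ for unstable systems. The exact exponential base without a known anchor remains open, as does Theorem 3(i) with equal budgets for the learner and the comparator.

## A Proofs of the Key Properties

### A.1 Proof of Lemma 1

If $k=0$, the empty set is an anchor by Assumption 2. Let $k\ge1$, so that $h\ge1$. Let the columns of $\mathbf V\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\mathbf G^\top\mathbf G$.

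**A sufficient condition.** Suppose that $\sigma_k((\mathbf L_a\mathbf V)_S)\ge s$ for some $s\in(0,1]$. Write $u\in E_a(S)$ as $u=\mathbf Vw+u'$, with $u'$ orthogonal to the columns of $\mathbf V$. Assumption 2 gives $\|u'\|\le\kappa\|\mathbf Gu\|\le\kappa\|\mathbf Fu\|$. Moreover,

$$s\|w\|\le\|(\mathbf L_a\mathbf Vw)_S\|=\|(\mathbf L_au')_S\|\le\kappa^2\|\mathbf Fu\|.$$

Thus $\|u\|\le(2\kappa^2/s)\|\mathbf Fu\|$, and $S$ is an anchor whenever $2\kappa^2/s\le\gamma$.

**Part (i).** We have $\sigma_k(\mathbf L_a\mathbf V)\ge1/\kappa$. Choose a set $S$ of $k$ rows that maximizes $|\det(\mathbf L_a\mathbf V)_S|$. By Cramer's rule, $\mathbf L_a\mathbf V=\mathbf Q\,(\mathbf L_a\mathbf V)_S$ for a matrix $\mathbf Q$ with entries in $[-1,1]$. Since $\|\mathbf Q\|\le n$, the condition holds with $s=1/(n\kappa)$.

**Part (ii).** For $\beta\in\{0,1\}$, let $x_{i,\beta}\in\mathbb R^k$ be row $i$ of $\mathbf L_a\mathbf V$ when $a[i]=\beta$. For every unit vector $w$, there is an $i$ such that

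$$\min_{\beta\in\{0,1\}}\langle x_{i,\beta},w\rangle^2\ge\frac1{n\kappa^2}. \tag{7}$$

Otherwise, choosing the minimizing $\beta$ at each node would give an action with $\|\mathbf L_a\mathbf Vw\|<1/\kappa$.

Set $s^2=1/(2n\kappa^216^h)$, so that $2\kappa^2/s\le\gamma$. At a vertex of the tree with queried set $S$, let $\mathbf P=\sum_{i\in S}x_{i,a[i]}x_{i,a[i]}^\top$. If $\lambda_{\min}(\mathbf P)\ge s^2$, then $S$ is an anchor and the vertex is a leaf. Otherwise, let $w$ be a unit eigenvector for $\lambda_{\min}(\mathbf P)$ and query a coordinate $i$ that satisfies (7). We have $i\notin S$ because $w^\top\mathbf Pw<s^2<1/(n\kappa^2)$.

Either answer $\beta$ multiplies $\det(s^2\mathbf I+\mathbf P)$ by

$$1+x_{i,\beta}^\top(s^2\mathbf I+\mathbf P)^{-1}x_{i,\beta}\ge\frac{1}{2s^2n\kappa^2}=16^h.$$

The determinant starts at $s^{2k}$. It never exceeds $(2\kappa^2)^k$, because $\mathbf P\preceq\kappa^2\mathbf I$. Every vertex therefore satisfies

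$$16^{h|S|}\le(4n\kappa^416^h)^k\le(2n\kappa)^{4k}16^{hk}\le16^{h^2+hk},$$

which gives $|S|\le k+h$. ∎

### A.2 Proof of Lemma 2

Let $\xi$ be the maximum in (4). Choose $u_j\in E_a(S\cup\{j\})$ with $\|\mathbf Fu_j-x\|\le\xi$. Since $u_j-u_1\in E_a(S)$, the anchor property gives $\|u_j-u_1\|\le2\gamma\xi$. Hence, for every $j$,

$$|(\mathbf L_au_1)[j]|=|(\mathbf L_a(u_1-u_j))[j]|\le2\kappa\gamma\xi .$$

It follows that $\|\mathbf Fu_1\|\le\kappa^2\|\mathbf L_au_1\|\le2\sqrt n\kappa^3\gamma\xi$. Therefore $\|x\|\le\xi+\|\mathbf Fu_1\|\le\Gamma\xi$.

For (5), take an anchor $S$ of size $k$ and apply (4) to $x=v-y_a$. Let $j$ attain the maximum, and let $K\supseteq S\cup\{j\}$ have size $k+1$. If $c_K=a_K$, then $y_c-y_a\in\mathbf FE_a(S\cup\{j\})$ by (2). Hence $\|v-y_c\|=\|x-(y_c-y_a)\|\ge\|x\|/\Gamma$. ∎

## B Proofs of the Upper Bounds

We first bound the number of refutations for one base and one anchor (B.1). We then check that episodes produce such refutations cheaply (B.2), sum the regret (B.3), and choose the bases (B.4). Undecorated symbols refer to the true model $M$.

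### B.1 Counting Refutations

**Lemma 3.** *Let $S$ be an anchor of $M$ at $b$, and let $R/\sqrt T\le\eta\Delta\le R$. Write $J(c)=\{i:c[i]\ne b[i]\}$. Let $c_1,\dots,c_N$ be actions that agree with $b$ on $S$, and let $M^1,\dots,M^N\in\mathcal M$ have mean feedback $y^1,\dots,y^N$. Suppose that, for every $s$:*

*(a) $\partial_iy_{c_s}\ne0$ for all $i\in J(c_s)$;*

*(b) for all $r<s$, we have $\|y^s_{c_r}-y_{c_r}\|\le2\eta\Delta$ and*

$$\|\partial_iy^s_{c_r}-\partial_iy_{c_r}\|\le8\eta\|\partial_iy_{c_r}\|\qquad\text{for all }i\in J(c_r);$$

*(c) $\|y^s_{c_s}-y_{c_s}\|>\Delta$.*

*Then $N\le4n^2\ell_T$.*

*Proof.* For $(j,\beta)\in[n]\times\{0,1\}$, the *class* $(j,\beta)$ consists of the indices $s$ with $c_s[j]=\beta$. We process each class in increasing order, maintaining a set $I$ and a basis of $\mathbb R^n$.

At the first index $o$ of the class, set $I=J(c_o)\setminus\{j\}$ and take the basis $\lambda e_1,\dots,\lambda e_n$, where $\lambda=\eta\Delta/\kappa$. At each later index $s$, make two updates.

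- Add $J(c_s)\setminus\{j\}$ to $I$.
- If $z_{c_s}-z_{c_o}$ has a coefficient of magnitude greater than $2$ in the current basis, substitute it for one such basis vector.

Call an index *new* in the class if it is the first index, enlarges $I$, or causes a substitution. Each substitution at least doubles the absolute determinant of the basis, and all basis vectors have norm at most $2\kappa^2$. There are thus at most $n\log_2(2\kappa^2/\lambda)\le n\log_2(2\sqrt T)$ substitutions. So each class has at most $1+n+n\log_2(2\sqrt T)\le2n\ell_T$ new indices. As there are $2n$ classes, it suffices to show that every index is new in some class.

Suppose that $s$ is new in no class. Write $c=c_s$ and $x=y^s_c-y_c$. Fix $j$, and take $I$, $o$, and the basis of the class $(j,c[j])$ just before $s$ is processed. All earlier actions of this class agree with $c$ on $\bar I\triangleq[n]\setminus I$, and $\bar I\supseteq S\cup\{j\}$. Define

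$$W\triangleq\mathbf FE_c(\bar I),\qquad W'\triangleq\mathbf F^sE^s_c(\bar I),$$

where the second space is computed in $M^s$. By (2), $W'$ contains the difference between the values of $y^s$ at any two actions that agree with $c$ on $\bar I$. Since $S$ is an anchor at $c$, the map $\mathbf F$ is injective on $E_c(\bar I)$, and so

$$\dim W=|I|\ge\dim W'. \tag{8}$$

**Step 1: $W$ is close to $W'$.** Let $b'$ be $b$ with coordinate $j$ set to $c[j]$. It agrees with $c$ on $\bar I$, so the vectors $g_i=\mathbf L_{b'}^{-1}e_i$, $i\in I$, form a basis of $E_c(\bar I)$.

Given $i\in I$, choose $r<s$ in the class with $i\in J'\triangleq J(c_r)\setminus\{j\}$. Note that $J'\subseteq I$. The actions $c_r$ and $b'$ agree outside $J'$, so $q=\mathbf L_{c_r}g_i$ is supported on $J'$. Thus

$$g_i=\sum_{l\in J'}q[l]\,\mathbf L_{c_r}^{-1}e_l,\qquad\|q\|_1\le\sqrt n\,\kappa^2 .$$

For $l\in J'$, (3) and (a) show that $\mathbf F\mathbf L_{c_r}^{-1}e_l$ is a multiple of $\partial_ly_{c_r}$. Also, $\partial_ly^s_{c_r}\in W'$. Rescaling (b) gives

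$$\operatorname{dist}(\mathbf F\mathbf L_{c_r}^{-1}e_l,W')\le8\eta\|\mathbf F\mathbf L_{c_r}^{-1}e_l\|\le8\eta\kappa^2 .$$

Hence $\operatorname{dist}(\mathbf Fg_i,W')\le8\eta\sqrt n\kappa^4$. Any $u\in E_c(\bar I)$ equals $\sum_{i\in I}(\mathbf L_{b'}u)[i]\,g_i$, and $\|\mathbf L_{b'}u\|_1\le\sqrt n\kappa\gamma\|\mathbf Fu\|$ by the anchor property. Therefore

$$\operatorname{dist}(w,W')\le8\eta n\kappa^5\gamma\|w\|\le\eta\Gamma\|w\|\qquad\text{for all }w\in W. \tag{9}$$

**Step 2: $W'$ is close to $W$.** Since $\eta\Gamma\le1/2$, (9) shows that the orthogonal projection from $W$ to $W'$ shrinks no vector by more than a factor of $2$. It is therefore injective, and by (8) it is onto. So every $w'\in W'$ is the projection of some $w\in W$ with $\|w\|\le2\|w'\|$. By (9),

$$\operatorname{dist}(w',W)\le2\eta\Gamma\|w'\|\qquad\text{for all }w'\in W'. \tag{10}$$

**Step 3: $x$ is close to $W'$.** Every vector $\phi$ in the maintained basis satisfies $\operatorname{dist}(\mathbf F\phi,W')\le4\eta\Delta$. For $\phi=\lambda e_i$, this holds because $\|\mathbf F\phi\|\le\eta\Delta$. For $\phi=z_{c_r}-z_{c_o}$, it follows from (b) and $y^s_{c_r}-y^s_{c_o}\in W'$. Now write

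$$x=(y^s_c-y^s_{c_o})+(y^s_{c_o}-y_{c_o})-\mathbf F(z_c-z_{c_o}).$$

The first term lies in $W'$, and the second has norm at most $2\eta\Delta$. The vector $z_c-z_{c_o}$ has coefficients in $[-2,2]$ because $s$ is not new. Hence

$$\operatorname{dist}(x,W')\le2\eta\Delta+8n\eta\Delta\le\eta\Gamma\Delta .$$

**Step 4: Gluing.** Applying (10) to the projection of $x$ onto $W'$ gives $\operatorname{dist}(x,W)\le\eta\Gamma(\Delta+2\|x\|)$. We have $W\subseteq\mathbf FE_c(S\cup\{j\})$, and $j$ was arbitrary. By (4),

$$\|x\|\le\eta\Gamma^2(\Delta+2\|x\|)=\Delta/4+\|x\|/2 .$$

Thus $\|x\|\le\Delta/2$, which contradicts (c). ∎

### B.2 Analysis of an Episode

Let $\mathcal E$ be the event that every record $(c,\hat y,r)$ satisfies $\|\hat y-y_c\|\le r$. The action and length of a call to $\mathsf{Est}$ are fixed when the call starts. By Assumption 3 and a $1/2$-net of the unit sphere with at most $5^{d+1}$ points, the conditional probability that the call stores an incorrect record is at most

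$$5^{d+1}\exp\big(-H/(8\kappa^2)\big)\le\delta/T .$$

There are at most $T$ calls, so $\mathbb P(\mathcal E)\ge1-\delta$. From now on we work on $\mathcal E$, where the true model is always consistent.

**Invariants.** Every estimate has norm at most $2R$, so $D\le3R$ and $\Delta\le R$. The stopping rule of $\mathsf{Probe}$ gives $D>0$ and $\|v_0-y_a\|\le\eta D$. During the walk, $v$ is a recorded estimate of $y_c$ with radius at most $\eta\Delta$. This is true initially, and a move requires $\|v_i-v\|\le\Delta$, so the stopping rule preserves it. The walk makes at most $n$ moves, and each changes $v$ by at most $\Delta$. Throughout the walk, therefore,

$$\|y_c-y_a\|\le n\Delta+2\eta\Delta\le2n\Delta,\qquad c_K=a_K. \tag{11}$$

**Lemma 4** (Cost of a call). *Every call $\mathsf{Est}(c',r)$ has $\operatorname{gap}(c')\le576\,n\Gamma^3r$.*

*Proof.* Every call made inside $\mathsf{Probe}(c',v,\rho)$ satisfies

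$$\max\{\rho,\|y_{c'}-v\|\}\le4r/\eta. \tag{12}$$

For $r=R$, the left side is at most $3R$. For smaller $r$, the preceding call did not stop the routine. Hence $\rho<2r/\eta$ and $\|y_{c'}-v\|<2r/\eta+2r$.

By optimism, $\operatorname{gap}(a)\le\|\tilde y_a-y_a\|$. Together with (12), this covers Step 2 of the algorithm. After that step, $\operatorname{gap}(a)\le2D\le32n\Gamma\Delta$, which covers the call $\mathsf{Est}(a,\eta\Delta)$. For the remaining calls, (11) and (12) give

$$\begin{aligned}\operatorname{gap}(c\oplus i)&\le\operatorname{gap}(a)+2n\Delta+\eta\Delta+\|y_{c\oplus i}-v\|\\&\le36n\Gamma\max\{\Delta,\|y_{c\oplus i}-v\|\}\le144n\Gamma r/\eta=576\,n\Gamma^3r.\qquad∎\end{aligned}$$

**Lemma 5** (Number of episodes). *At most $4n^2\ell_T^2\,|\mathcal B|\,2^{k+h}$ episodes are completed.*

*Proof.* Consider a completed episode with model $\tilde M$, base $b$, and terminal action $c$. By (5) and (11),

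$$\|\tilde y_c-y_c\|\ge\frac D\Gamma-\eta D-2n\Delta\ge\frac D{2\Gamma}-2n\Delta>\Delta. \tag{13}$$

Let $c[i]\ne b[i]$. The last pass of the walk found $\tau\triangleq\|v_i-v\|>\Delta$, and the records of $v$ and $v_i$ both have radius at most $\eta\tau$. Hence

$$\|\partial_iy_c\|\ge(1-2\eta)\tau\ge\tau/2>0. \tag{14}$$

Any model selected in a later episode is consistent with these records, as is the true model. Its mean feedback $y'$ therefore satisfies

$$\|y'_c-y_c\|\le2\eta\Delta,\qquad\|\partial_iy'_c-\partial_iy_c\|\le4\eta\tau\le8\eta\|\partial_iy_c\|. \tag{15}$$

Fix the tree of Lemma 1(ii) for the true model. The *type* of an episode consists of $\Delta$, $b$, and the leaf that contains $c$. A completed call has $r\ge\sqrt{H/T}\ge R/\sqrt T$. Hence $R/\sqrt T\le\eta\Delta\le R$, and $\Delta$ takes at most $\ell_T$ values. There are at most $\ell_T|\mathcal B|2^{k+h}$ types.

Fix a type. Let $S$ be the set queried on the path to its leaf, and let $b^\circ$ be $b$ overwritten on $S$ by the answers on that path. Then $S$ is an anchor at $b^\circ$. Every terminal action of this type agrees with $b^\circ$ on $S$, and it differs from $b^\circ$ only at coordinates where it differs from $b$. Thus (14), (15), and (13) give conditions (a), (b), and (c) of Lemma 3 with base $b^\circ$. The type has at most $4n^2\ell_T$ episodes. ∎

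### B.3 General Regret Bound

Each $\mathsf{Probe}$ makes at most $\ell_T$ calls to $\mathsf{Est}$. An episode has at most $1+n^2$ probes and one further call, so it makes at most $3n^2\ell_T$ calls. Including the unfinished episode, Lemma 5 bounds the total number of calls by

$$N_{\mathrm{call}}\le15\,n^4\ell_T^3\,|\mathcal B|\,2^{k+h}.$$

A call with radius $r\le R\le\sqrt H$ occupies $t\le2H/r^2$ rounds. By Lemma 4, its regret is at most $576n\Gamma^3rt\le576n\Gamma^3\sqrt{2Ht}$. The lengths of the calls sum to $T$. By the Cauchy–Schwarz inequality and $\Gamma=30n^2\kappa^84^h$,

$$\mathcal R_T\le576\,n\Gamma^3\sqrt{2HN_{\mathrm{call}}T}\le C\,\frac\Psi n\sqrt{2^k|\mathcal B|\,T}. \tag{16}$$

This holds on $\mathcal E$ for every comparator set and every universal family.

### B.4 Choice of Bases

Suppose that a random action matches each pattern on $k+1$ coordinates with probability at least $q$. There are at most $(2n)^{k+1}$ patterns. By a union bound, $\lceil q^{-1}(k+1)\ln(2n)\rceil$ independent draws form a universal family with positive probability.

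**Proof of Theorem 1.** Uniform actions have $q=2^{-k-1}$. Substitute the resulting size of $\mathcal B$ into (16). ∎

**Proof of Theorem 3(i).** Draw a uniform set of $m$ nodes, put independent fair bits on it, and put zeros elsewhere. Each pattern is matched with probability at least

$$2^{-k-1}\binom m{k+1}\Big/\binom n{k+1}\ge\Big(\frac m{2en}\Big)^{k+1}.$$

Since $k+1\le m$, there is a universal family of at most $Cn\ln(2n)(2en/m)^k$ actions, each of size at most $m$. Every action played in an episode is a subset of $a\cup b$, so its size is at most $2m$. Now apply (16). ∎

**Proof of the upper bound in Remark 1.** Let $S_0$ be the known anchor, and restrict $\mathcal M$ to the closed subset of models for which $S_0$ is an anchor at every action. The proof of Lemma 2 lets us take $K=S_0\cup\{j\}$ for some $j$. It then suffices to take as $\mathcal B$ the $2^{k+1}$ actions that are constant outside $S_0$. Every terminal action agrees with its base on $S_0$, so Lemma 3 applies with $S=S_0$ and no tree is needed. This removes the factor $2^k$ from (16). ∎

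## C Proofs of the Lower Bounds

**A hidden conjunction.** Fix nodes $i_1<\dots<i_k$, a pattern $s\in\{0,1\}^k$, and $g\in(0,1]$. The other $n-k$ nodes are independent and uniform on $[-1,1]$ under every action. The matrix $\mathbf G$ reports exactly those other nodes, padded with zero rows.

Let $Z[i_1]=g\,\mathbb 1\{a[i_1]=s[1]\}$ and $Q_1=Z[i_1]$. For $j\ge2$, define

$$Z[i_j]=(1-a[i_j])\,Q_{j-1},\qquad Q_j=\begin{cases}Z[i_j]&\text{if }s[j]=0,\\ Q_{j-1}-Z[i_j]&\text{if }s[j]=1.\end{cases}$$

Each $Q_j$ is a fixed linear form in $Z[i_1],\dots,Z[i_j]$ with coefficients in $\{0,\pm1\}$. This is therefore an acyclic linear model with hard interventions. In both cases, $Q_j=\mathbb 1\{a[i_j]=s[j]\}\,Q_{j-1}$. With $U=Q_k+\varepsilon_U$ and independent $\varepsilon_U\sim\mathcal N(0,1)$,

$$\mu_a=g\,\mathbb 1\{a\in\mathcal T\},\qquad\mathcal T\triangleq\{a:a[i_j]=s[j]\text{ for all }j\}.$$

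A unit input at node $i_j$ changes $Q_j$ by $\pm1$ and is afterwards multiplied only by zeros and ones. So the entries of $\mathbf L_a^{-1}$, like those of $\mathbf L_a$, lie in $\{0,\pm1\}$. Also $\|\mathbf F\|\le\sqrt n$, $\|\nu_a\|\le1$, $\sigma_{n-k}(\mathbf G)=1$, and the feedback noise is $1$-sub-Gaussian. Assumptions 1–3 thus hold for all $\kappa\ge n$. The set $\{i_1,\dots,i_k\}$ is an anchor at every action. The law of $X$ depends on neither the instance nor the action.

**Testing argument.** Consider a finite family of these instances with a common $g$. Suppose that each target $\mathcal T$ meets $\mathcal A$, and that each playable action belongs to at most a fraction $q\le1/2$ of the targets. Let $N_{\mathcal T}$ be the number of rounds played in $\mathcal T$. Let $\mathbb P_{\mathcal T}$ be the law of the interaction with that instance, and let $\mathbb P_0$ be its law when $g=0$.

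The average of $\mathbb E_0[N_{\mathcal T}]$ over the family is at most $qT$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathcal T})=g^2\,\mathbb E_0[N_{\mathcal T}]/2$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{\mathcal T}[N_{\mathcal T}]$ is at most

$$qT+\frac{gT}2\sqrt{qT}.$$

For $g=\min\{1,1/(2\sqrt{qT})\}$, this is at most $3T/4$. Some instance therefore has

$$\mathbb E[\mathcal R_T]\ge\frac{gT}4\ge\frac18\min\big\{T,\sqrt{T/q}\big\}. \tag{17}$$

**Proof of Theorem 2.** Fix the hidden nodes to be $1,\dots,k$, and let $s$ range over $\{0,1\}^k$. Apply (17) with $q=2^{-k}$. ∎

**Proof of Theorem 3(ii).** Fix $s=(1,\dots,1)$, and let the hidden set range over all $k$-subsets of $[n]$. Each target meets $\mathcal A$ because $k<m$. An action of size at most $2m$ contains at most a fraction $\binom{2m}k/\binom nk\le(2m/n)^k$ of these sets. Apply (17) with $q=(2m/n)^k\le1/2$. ∎
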